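# Significant Anatomy Detection at Arbitrary Image Resolution: A Sample Size Separation Between Total Variation and Graph Net

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sparse logistic regression with a total variation (TV) or Graph Net (GN) penalty is used to locate the anatomy that separates two populations. Experiments favor TV, but the existing selection theory compares the two penalties only through upper bounds, which grow with the number of significant voxels. We prove a separation for stationary Gaussian images with nonnegative partial correlations. The sample size that GN needs for a high Dice score has exactly the order of the effective rank of the image covariance. Below this order, under every tuning, GN improves on random selection by at most a constant factor. In three dimensions, TV needs at most the cube root of that sample size, up to a logarithm. If the power spectrum decays like $|\omega|^{-\alpha}$ with $1<\alpha\le2$, then GN needs $\Theta(m^{1-\alpha/3})$ subjects for $m$ voxels, whereas TV needs a number independent of $m$. With an added $l_2$ penalty, TV also assigns the correct sign to every voxel outside a thin boundary layer, for regions of any shape.**

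***Index Terms*— Sparse classification, logistic regression, total variation, Graph Net, region selection, sample complexity.**

## I. Introduction

In a neuroimaging study, the nonzero coefficients of a sparse classifier are read as a map of disease. Zhang, Cobzas, Wilman and Kong [1] asked how accurate this map is, and whether GN [2] or TV [3], [4] produces the better one. Their simulations favored TV, which recovered most of a region of 1024 voxels from 100 subjects. Their theory does not reach this regime. Its error bounds are proportional to the number of significant voxels, and its selection theorem does not control false detections. Moreover, the two penalties receive the same rate with different constants, so the bounds cannot show that GN is worse.

Other results leave the same gap. Selection theory for the lasso, elastic net and Laplacian penalties [5]–[9] concerns exact recovery with more subjects than significant variables. For TV with a random design, [10]–[12] bound estimation or prediction error, which does not determine the zeros of the estimator. In denoising, TV is known to beat Laplacian smoothing in worst-case squared error [13], and elementwise bounds are available in two dimensions [14]. Null regions have been estimated by other procedures, including two-stage spline methods [15] and thresholded Gaussian process priors [16]. Closest in aim, Chevalier *et al.* [17] control false detections up to a spatial tolerance by first clustering the voxels. To our knowledge, no earlier result shows that the voxel-level convex models of [1] select the right region from a bounded number of subjects, or separates their sample sizes for this task.

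We make three contributions:

- we determine the order of the sample size needed by the two GN models, with a lower bound that holds simultaneously for all tuning parameters;
- we show that the two TV models need far fewer subjects, and a bounded number for a standard family of correlated images;
- we prove a voxelwise sign guarantee for the $l_1+l_2+TV$ model recommended in [1], with no condition on the size or shape of the region.

Section II gives the models and theorems. Section III evaluates them for specific image distributions, and Section IV discusses their scope. All proofs are in the appendix.

## II. Methods

### A. Sparse Classification

We fix the field of view and let the resolution vary. Let $d\in\{2,3\}$, let $N\ge4$ be a power of two, and let $\Omega=(N^{-1}\mathbb Z/\mathbb Z)^d$ be the periodic grid with $m=N^d$ voxels. Distances are in the maximum norm, and $B_h(v)$ is the closed ball of radius $h$ about $v$. Put

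$$\langle f,g\rangle=\frac1m\sum_{v\in\Omega}f(v)g(v).$$

Norms $\|f\|_p$ and volumes $|S|$ use the same normalization, so $|\Omega|=1$. Frequencies are $\omega\in\mathbb Z^d\cap(-N/2,N/2]^d$, and $\hat T(\omega)$ denotes the eigenvalue of a translation-invariant operator $T$ at $\omega$.

We observe $n$ independent copies $(x_i,y_i)$ of an image $x$ and a label $y\in\{0,1\}$, where

$$\mathbb P(y=1\mid x)=\sigma(\langle x,\beta^*\rangle),\qquad \sigma(z)=1/(1+e^{-z}).$$

As in the proofs of [1], there is no intercept. The image is centered Gaussian, with $\mathbb E\langle x,f\rangle\langle x,g\rangle=\langle f,\Sigma g\rangle$.

### B. Image-Based Penalty

Let $\nabla_jf(v)=N(f(v+e_j/N)-f(v))$ and $L=\sum_j\nabla_j^T\nabla_j$. The image penalty $\mathcal P$ is either

$$GN(\beta)=\langle\beta,L\beta\rangle\qquad\text{or}\qquad TV(\beta)=\sum_j\|\nabla_j\beta\|_1 .$$

The estimator $\tilde\beta$ is any minimizer of

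$$\frac1n\sum_{i=1}^n\Big[\log\big(1+e^{\langle x_i,\beta\rangle}\big)-y_i\langle x_i,\beta\rangle\Big]+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2+\lambda_3\mathcal P(\beta).\tag{1}$$

Up to rescaling the parameters, these are the four models of [1]: (M1) $l_1+GN$; (M2) $l_1+l_2+GN$; (M3) $l_1+TV$; (M4) $l_1+l_2+TV$.

The true region is $S=\{\beta^*\ne0\}$ and the selected region is $\tilde S=\{\tilde\beta\ne0\}$. We measure accuracy by the Dice score and the true and false positive rates:

$$\mathrm{Dice}=\frac{2|\tilde S\cap S|}{|\tilde S|+|S|},\qquad \mathrm{TPR}=\frac{|\tilde S\cap S|}{|S|},\qquad \mathrm{FPR}=\frac{|\tilde S\setminus S|}{1-|S|}.$$

### C. Theoretical Bounds on the Selected Regions

*Assumption A:* The precision operator is $Q=\Sigma^{-1}=I+A$, where

$$Af(v)=\sum_{u\in\Omega}q(u)\big(f(v)-f(v+u)\big),\qquad q(u)=q(-u)\ge0,\qquad \sum_uq(u)|u|^2\le\kappa .$$

*Assumption B:* $0<B_l\le|\beta^*(v)|\le B_u$ for all $v\in S$.

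*Assumption C:* $TV(\beta^*)\le D$ and $0<p_0\le|S|\le1/2$.

Up to scale, every nondegenerate stationary Gaussian image with nonnegative partial correlations has the form in Assumption A. The bound $\kappa$ says that the lowest nonzero frequencies have variance comparable to that of the image mean. The condition number of $\Sigma$ may diverge with $m$. The assumption makes $Q$ diagonally dominant, a property known to be favorable for the lasso [18].

Throughout, $c$ and $C$ denote positive constants that depend only on the constants in the assumptions in force. They never depend on $m$ or $n$.

Write $\|f\|_V=\|f\|_1+TV(f)$. The sample sizes are governed by

$$r=\operatorname{tr}\Sigma,\qquad W=\mathbb E\sup_{\|f\|_V\le1}\langle x,f\rangle .$$

Since $\|\Sigma\|=1$, the number $r\in[1,m]$ is the effective rank of $\Sigma$. It is also the variance of each voxel.

**Theorem 1:** *Under Assumptions A, B and C, for every $\varepsilon\in(0,1)$ there are positive numbers $\lambda_1,\lambda_3,M$, depending only on $\varepsilon$ and the constants in the assumptions, such that for every $\lambda_2\in[0,\lambda_3^2]$,*

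$$\mathbb P(\mathrm{Dice}\ge1-\varepsilon)\ge1-\varepsilon$$

*provided that $n\ge MW^2$ for the TV penalty, or $n\ge Mr$ for the GN penalty. The number $M$ is polynomial in $1/\varepsilon$.*

To compare these conditions we bound $W$, both in general and under a decay condition on the spectrum.

*Assumption D:* $\hat\Sigma(\omega)\le\kappa(1+|\omega|)^{-\alpha}$ for all $\omega$, where $\alpha>d-2$.

**Proposition 2:** *Under Assumption A, $W^2\le Cr^{1/3}\log(2r)$ if $d=3$, and $W^2\le C\log^3(2r)$ if $d=2$. Under Assumptions A and D, $W\le C$.*

The next theorem shows that the GN condition in Theorem 1 is necessary.

**Theorem 3:** *Under Assumptions A, B and C, for every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $\varepsilon$ and the constants in the assumptions, with the following property. If $n\le c_\varepsilon r$, then with probability at least $1-\varepsilon$, simultaneously for all labels and all $\lambda_1,\lambda_2,\lambda_3\ge0$, every GN solution satisfies*

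$$\mathrm{TPR}\le20\,\mathrm{FPR}+\varepsilon\tag{2}$$

*and*

$$\mathrm{Dice}\le\min\Big\{80|S|+2\varepsilon,\ \frac{40}{41-\varepsilon}\Big\}.\tag{3}$$

*On the same event, $|\tilde S|\le20\,\mathrm{FPR}+\varepsilon$ for every penalty $\mathcal P(\beta)=\sum_j\langle\phi(\nabla_j\beta),1\rangle$ with $\phi$ even, convex and differentiable at zero.*

*Remark 4:* Random selection has $\mathrm{TPR}\approx\mathrm{FPR}$, and selecting the whole image gives a Dice score of order $|S|$. Thus GN stays within a constant factor of rules that ignore the data. Since the theorem is uniform in the parameters, it covers tuning by BIC, by cross-validation, or by an oracle that knows $S$.

*Remark 5:* On real data, [1] discards coefficients below 5% of the median nonzero magnitude. This keeps at least half of $\tilde S$, so it can at most double the Dice score. The bound of order $|S|+\varepsilon$ therefore remains valid.

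*Remark 6:* The last statement of Theorem 3 identifies what TV contributes. For any of these penalties without a kink at zero, a fixed fraction of the selected voxels are false unless almost nothing is selected. This includes Huber-smoothed TV.

### D. Accuracy of Nonzero Coefficient Selection

A high Dice score allows small false detections far from $S$. For M4 these can be excluded, along with holes inside $S$. We use the idea of a spatial tolerance from [17]. Call a voxel $v$ *$h$-interior* if $\operatorname{sign}\beta^*$ is constant on $B_h(v)$, with value $-1$, $0$ or $1$.

**Theorem 7:** *Under Assumptions A, B and D, let $0<h\le c$ and use the TV penalty with*

$$\lambda_1=h^3,\qquad\lambda_2=h^6,\qquad\lambda_3=h^{14+7(d+1)/\alpha}.$$

*Then, with probability at least $1-C\lambda_3^{-5/2}n^{-1/4}$,*

$$\operatorname{sign}\tilde\beta(v)=\operatorname{sign}\beta^*(v)\quad\text{for every $h$-interior voxel }v.$$

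*Remark 8:* Neither the tuning nor the probability bound involves $m$, even through a logarithm. Assumption C is not needed: the region may have any volume and perimeter, and the coefficients may vary arbitrarily within the bounds of Assumption B.

## III. Results for Standard Image Models

Consider the lattice Whittle–Matérn fields [19],

$$Q=(I+L)^{\alpha/2},\qquad0<\alpha\le2.$$

The case $\alpha=2$ is the nearest-neighbor conditional autoregression. For $\alpha<2$, the operator $Q$ is a positive multiple of $\int_0^\infty(I-e^{-t(I+L)})t^{-1-\alpha/2}dt$. In both cases $q\ge0$, and

$$8\sum_uq(u)|u|^2\le\sum_j\hat A(e_j)\le C.$$

Thus Assumption A holds. Since $\hat\Sigma(\omega)\asymp(1+|\omega|)^{-\alpha}$, we have $r\asymp m^{1-\alpha/d}$ for $\alpha<d$, and $r\asymp\log m$ for $\alpha=d=2$. Theorems 1 and 3 and Proposition 2 give the following.

**Corollary 9:** *Fix $\varepsilon\le0.01$ and suppose Assumptions B and C hold. With the best tuning, the sample size needed for $\mathbb P(\mathrm{Dice}\ge1-\varepsilon)\ge1-\varepsilon$ is as in Table I.*

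**TABLE I.** Number of subjects needed to select the significant region.

| Image distribution | GN (M1, M2) | TV (M3, M4) |
|---|---|---|
| Matérn, $d=3$, $1<\alpha\le2$ | $\Theta(m^{1-\alpha/3})$ | $O(1)$ |
| Matérn, $d=2$, $0<\alpha<2$ | $\Theta(m^{1-\alpha/2})$ | $O(1)$ |
| Matérn, $d=2$, $\alpha=2$ | $\Theta(\log m)$ | $O(1)$ |
| Any under Assumption A, $d=3$ | $\Theta(r)$ | $O(r^{1/3}\log 2r)$ |
| Any under Assumption A, $d=2$ | $\Theta(r)$ | $O(\log^3 2r)$ |

Voxel-based analysis has a different target, as emphasized in [20]. The difference of the group means is proportional to $\Sigma\beta^*$. For a Matérn field and nonzero $\beta^*\ge0$, this is positive everywhere. Voxelwise tests at a fixed level therefore select the whole image as $n\to\infty$.

## IV. Discussion

We draw three conclusions about the comparison made in [1].

- The advantage of TV over GN in region selection is unbounded. For the Matérn fields in Table I and a fixed, sufficiently large cohort, refining the images eventually makes GN fail, while TV stays accurate.
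- The reason lies in how zeros arise. Where a GN solution vanishes locally, the $l_1$ penalty must dominate the noise at each voxel. The kink in TV lets noise cancel between neighbors while their coefficients remain exactly zero.
- Combining $l_1$, $l_2$ and TV gives simultaneous control of false and missed detections away from the region boundary.

The results have limits. They concern Gaussian images on a periodic grid. The polynomial dependence on $1/\varepsilon$ and $1/h$ has very large exponents, so the theorems describe scaling with resolution and do not supply practical cohort sizes. We prove no matching TV lower bound for the last two rows of Table I, and we do not show that the $l_2$ term is necessary in Theorem 7. Finally, Theorem 3 does not exclude recovering $S$ by a separately calibrated threshold on a dense GN map.

## Appendix: Proofs

Write $\lambda=\lambda_1$ and $\|f\|_\Sigma^2=\langle f,\Sigma f\rangle\le\|f\|_2^2$. Let $Z$ be standard normal. The symmetrization, Sudakov–Fernique, Chevet and Gaussian concentration inequalities used below can be found in [21].

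### A. Preliminaries

We use three properties of $A$. They also hold for $L$, which has the same form with $\kappa=2d$.

**(P1) Maximum principle.** If $f$ is maximal at $v$, then $Af(v)\ge0$, so $Qf(v)\ge f(v)$. The reverse holds at a minimum.

**(P2) Kato's inequality.** If $|s|\le1$ and $sf=|f|$, then $A|f|\le sAf$ pointwise, by termwise comparison. Hence $Q|f|\le sQf$ and $\langle s,Qf\rangle\ge0$.

**(P3) Smoothing.** For $0<t\le1$, the operator $K_t=(I+tA)^{-1}$ is convolution with a symmetric probability kernel $k$, and

$$\|K_tf-f\|_1\le C\sqrt t\,TV(f).$$

Indeed, positivity follows from (P1), and $K_t1=1$. Also

$$8\sum_uk(u)u_j^2\le\sum_uk(u)(1-\cos2\pi u_j)=1-\hat K_t(e_j)\le t\hat A(e_j)\le Ct.$$

Combine this with $\|f(\cdot+u)-f\|_1\le|u|\,TV(f)$.

Since $\hat L(\omega)\ge16|\omega|^2$ and $\hat A(\omega)\le C|\omega|^2$, we also have

$$A\preceq CL,\qquad16\|f-\langle f,1\rangle\|_2^2\le\langle f,Lf\rangle.\tag{4}$$

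Under Assumptions B and C, $TV(1_S)\le D/B_l$.

**The population score.** Put $a(\beta)=\mathbb E\sigma'(\langle x,\beta\rangle)\in(0,1/4]$ and $\theta(\beta)=a(\beta)\beta$. Gaussian integration by parts gives

$$\mathbb E[\sigma(\langle x,\beta\rangle)x]=\Sigma\theta(\beta).$$

The number $a(\beta)$ decreases with $\|\beta\|_\Sigma$. The number $\|\theta(\beta)\|_\Sigma=\mathbb E[Z\sigma(\|\beta\|_\Sigma Z)]$ is at most 1 and strictly increases with $\|\beta\|_\Sigma$. Since $\|\beta^*\|_\Sigma\le B_u$, the image $\theta^*=\theta(\beta^*)$ satisfies $c\le|\theta^*|\le B_u$ on $S$. Furthermore, for some constant $c_0>0$,

$$\|\theta(\beta)-\theta^*\|_\Sigma\le c_0\ \Longrightarrow\ \|\beta\|_\Sigma\le2B_u\ \Longrightarrow\ a(\beta)\ge c.\tag{5}$$

**Optimality conditions.** Define the centered score

$$\zeta(\beta)=\frac1n\sum_i\big(y_i-\sigma(\langle x_i,\beta\rangle)\big)x_i-\Sigma(\theta^*-\theta(\beta)).$$

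Let $a,\theta,\zeta$ denote the values at $\tilde\beta$, and put $\eta=\Sigma(\theta^*-\theta)$. Then $\theta$ has the same signs as $\tilde\beta$, and

$$Q\eta=\theta^*-\theta,\qquad\eta+\zeta=\lambda s+\psi,\qquad\psi=2\lambda_2\tilde\beta+\lambda_3p,\tag{6}$$

where $|s|\le1$ and $s\theta=|\theta|$. For GN, $p=2L\tilde\beta$. For TV, $p=\sum_j\nabla_j^Tz_j$, with $|z_j|\le1$ and $z_j\nabla_j\theta=|\nabla_j\theta|$.

**Lemma 10:** *Let $\|\cdot\|$ be a norm and $w=\mathbb E\sup_{\|f\|\le1}\langle x,f\rangle$. If $R\ge1$ and $Rw\le\sqrt n$, then*

$$\mathbb E\sup_{\|\beta\|\le R}\ \sup_{f\ne0}\frac{|\langle\zeta(\beta),f\rangle|}{\|f\|+\|f\|_\Sigma}\le C\Big(\frac{Rw}{\sqrt n}\Big)^{1/2}.$$

*Proof:* Restrict to $\|f\|+\|f\|_\Sigma\le1$. For $\ell\ge1$, let $[z]_\ell$ be $z$ clipped to $[-\ell,\ell]$, and set

$$F_{\beta,f}=(y-\sigma(\langle x,\beta\rangle))\,[\langle x,f\rangle]_\ell,\qquad F'_f=(|\langle x,f\rangle|-\ell)_+.$$

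Let $\mathbb P_n$ be the empirical measure. Since $\mathbb EF'_f\le1/\ell$,

$$|\langle\zeta(\beta),f\rangle|\le|(\mathbb P_n-\mathbb P)F_{\beta,f}|+|(\mathbb P_n-\mathbb P)F'_f|+2/\ell .$$

Both families contain zero and have increments at most $\ell|\langle x,\beta-\beta'\rangle|+|\langle x,f-f'\rangle|$. Symmetrize with Gaussian multipliers. Conditionally on the data, Sudakov–Fernique compares each resulting process with

$$\frac{\sqrt2}{n}\Big(\ell\Big\langle\sum_ig_ix_i,\beta\Big\rangle+\Big\langle\sum_ig_i'x_i,f\Big\rangle\Big),$$

where $g_i,g_i'$ are independent standard normals. The sum $\sum_ig_ix_i$ has the law of $(\sum_ig_i^2)^{1/2}x$. Each expected supremum is therefore at most $C\ell Rw/\sqrt n$. Take $\ell=(\sqrt n/(Rw))^{1/2}$. ∎

Comparing (1) with its value at zero gives

$$\lambda\|\tilde\beta\|_1+\lambda_2\|\tilde\beta\|_2^2+\lambda_3\mathcal P(\tilde\beta)\le1.\tag{7}$$

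Use the norm $\|\cdot\|=\|\cdot\|_V$ for TV, so that $w=W$. Use $\|\cdot\|=\|\cdot\|_2$ for GN, so that $w\le\sqrt r$. If $0<\lambda_3\le\lambda\le1$, then (4) and (7) give $\|\tilde\beta\|\le2/\lambda_3$. By Lemma 10 and Markov's inequality,

$$|\langle\zeta,f\rangle|\le\lambda_3^2(\|f\|+\|f\|_\Sigma)\quad\text{for all }f,\tag{8}$$

except with probability at most $C\lambda_3^{-5/2}(w^2/n)^{1/4}$. This probability bound is trivial when the size condition of the lemma fails.

### B. Proof of Proposition 2

We use a standard Haar decomposition; compare [10], [22]. Let $E_j$ average over dyadic cubes of side $2^{-j}$. Then

$$\langle x,f\rangle=\langle E_0x,f\rangle+\sum_{j=1}^{\log_2N}\langle E_jx,f-E_{j-1}f\rangle,\qquad\|f-E_jf\|_1\le2^{-j}TV(f).$$

The inequality follows by joining two voxels of a cube one coordinate at a time and averaging.

Let $V_j$ be the variance of the average of $x$ over one cube. The Gaussian maximal inequality gives $\mathbb E\|E_jx\|_\infty\le C\sqrt{jV_j}$, so

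$$W\le1+C\sum_{j\ge1}2^{-j}\sqrt{jV_j}.$$

The averaging kernel has Fourier coefficients bounded by 1 and squared norm $2^{jd}$. Hence $V_j\le\min(r,2^{jd})$. Splitting the sum at $2^{jd}=r$ gives the first two bounds.

Under Assumption D, decrease $\alpha$ if necessary so that $d-2<\alpha<d$. Splitting the frequencies at $|\omega|=2^j$ gives $V_j\le C2^{j(d-\alpha)}$, and the series converges. ∎

### C. Proof of Theorem 1

We compare $\theta$ with a noiseless lasso solution. Let $\theta^\circ$ minimize $\frac12\|f-\theta^*\|_\Sigma^2+\lambda\|f\|_1$ over $f$, and let $\eta^\circ=\Sigma(\theta^*-\theta^\circ)$. Then $|\eta^\circ|\le\lambda$ and $\eta^\circ\theta^\circ=\lambda|\theta^\circ|$.

The next lemma supplies the margin that selection theory usually assumes through an irrepresentable condition. Its TV bound uses the $L^1$ contraction argument of Brezis and Strauss [23].

**Lemma 11:** *We have $\|\theta^\circ\|_\infty\le B_u$ and $TV(\theta^\circ)\le D$. For $0<t\le1$, the margin $u=\lambda-|\eta^\circ|$ satisfies*

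$$|\{u<t\lambda/2\}\setminus S|\le C\sqrt t/\lambda .$$

*Proof:* Where $\theta^\circ>0$, the function $\eta^\circ$ attains its maximum $\lambda$. There (P1) gives $\theta^\circ\le\theta^*$. The negative case is symmetric, which proves the first bound.

Let $\partial f=f(\cdot+e_j/N)-f$. Monotonicity of the subdifferential of the absolute value gives $\partial\eta^\circ\,\partial\theta^\circ\ge0$ pointwise. Pair the identity $\partial\theta^*=\partial\theta^\circ+Q\partial\eta^\circ$ with $\operatorname{sign}(\partial\theta^\circ+\partial\eta^\circ)$. By (P2), $\|\partial\theta^\circ\|_1\le\|\partial\theta^*\|_1$, which proves the second bound.

Finally, (P2) gives

$$Q|\eta^\circ|\le\operatorname{sign}(\eta^\circ)(\theta^*-\theta^\circ)\le B_u1_S.$$

Since $u\ge0$, it follows that $(I+tA)u\ge tQu\ge t(\lambda-B_u1_S)$. Therefore

$$u\ge t(\lambda-B_uK_t1_S).$$

By (P3), $\langle K_t1_S,1_{S^c}\rangle\le C\sqrt t$. Markov's inequality finishes the proof. ∎

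Take $\lambda$ small, $\lambda_3=\lambda^{48}$ and $\lambda_2\le\lambda_3^2$, and assume (8).

**Step 1: comparison.** Put

$$E=\|\theta-\theta^\circ\|_\Sigma^2=\langle\eta-\eta^\circ,\theta^\circ-\theta\rangle.$$

Then $\|\eta-\eta^\circ\|_2^2\le E$. Monotonicity also gives $\langle\lambda s-\eta^\circ,\theta^\circ-\theta\rangle\le0$.

For TV, (6) and (8) yield

$$E\le2\lambda_2B_u\|\tilde\beta\|_1+\lambda_3\big(D-TV(\theta)\big)+\lambda_3^2\big(\|\theta^\circ-\theta\|_V+\|\theta^\circ-\theta\|_\Sigma\big).$$

Using $\|\tilde\beta\|_V\le2/\lambda_3$ and $\|\theta\|_\Sigma\le1$, we get $E\le C\lambda_3$ and $TV(\theta)\le C$.

For GN, let $f=(I+tL)^{-1}\theta^\circ$ with $t=\sqrt{\lambda_3}$. By (P3) and boundedness, both $\|f-\theta^\circ\|_1$ and $\|f-\theta^\circ\|_2^2$ are at most $C\sqrt t$. Also $\langle f,Lf\rangle\le C/t$. Since $\langle\psi,\theta\rangle\ge0$, Cauchy–Schwarz and (7) give

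$$\langle\psi,f-\theta\rangle\le2\big(\lambda_2\|f\|_2^2+\lambda_3\langle f,Lf\rangle\big)^{1/2}\le C\lambda_3^{1/4}.$$

By (8), $|\langle\zeta,f-\theta\rangle|\le C\lambda_3$. Consequently

$$
\begin{aligned}
E&=\langle\eta-\eta^\circ,\theta^\circ-f\rangle+\langle\lambda s-\eta^\circ,f-\theta\rangle+\langle\psi-\zeta,f-\theta\rangle\\
&\le C\lambda_3^{1/8}\sqrt E+C\lambda_3^{1/4}.
\end{aligned}
$$

For both penalties we obtain $\sqrt E\le C\lambda_3^{1/8}=C\lambda^6$.

**Step 2: false detections.** Pair the second equation of (6) with $\tilde s=\operatorname{sign}\tilde\beta$. For GN, $\langle\psi,\tilde s\rangle\ge0$. For TV, $\langle\psi,\tilde s\rangle\ge\lambda_3TV(\tilde s)$, which absorbs the TV term in (8). In either case,

$$\lambda|\tilde S|\le\langle|\eta|,1_{\tilde S}\rangle+2\lambda_3^2.$$

Hence $\langle u,1_{\tilde S}\rangle\le\sqrt E+2\lambda_3^2\le C\lambda^6$. Lemma 11 with $t=\lambda^4$ now gives

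$$|\tilde S\setminus S|\le C\lambda+2\lambda^{-5}\langle u,1_{\tilde S}\rangle\le C\lambda .$$

**Step 3: missed detections.** Set $t=\lambda^{2/3}$. For TV, use (P3), $\|K_tQ\|\le1/t$ and $\|\eta\|_2\le C\lambda$ to get

$$\|\theta^*-\theta\|_1\le\|K_tQ\eta\|_2+C\sqrt t\le C\lambda^{1/3}.$$

For GN, note that $\|\theta^*-\theta^\circ\|_\Sigma^2=\langle\eta^\circ,\theta^*-\theta^\circ\rangle\le C\lambda$. Step 1 and (5) then give $a\ge c$. Write $\psi=H\theta$, where $H=(2/a)(\lambda_2I+\lambda_3L)$. Put $f=(I+tL)^{-1}\theta^*$ and $\Delta=f-\theta$. By (4), $\|Qf\|_2\le C/t$, and also $\|Hf\|_2\le C\lambda_3/t$. Since $\langle s,Q\theta\rangle\ge0$ by (P2),

$$
\begin{aligned}
\langle\theta^*-\theta,\Delta\rangle&=\langle\lambda s+Hf-H\Delta-\zeta,Q\Delta\rangle\\
&\le C\lambda/t+C(\lambda_3/t)\|Q\Delta\|_2-\lambda_3\langle L\Delta,Q\Delta\rangle\\
&\le C\lambda/t+C\lambda_3/t^2+\lambda_3\|\Delta\|_2^2 .
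\end{aligned}
$$

The last line uses Young's inequality and $\|Q\Delta\|_2^2\le\|\Delta\|_2^2+C\langle L\Delta,Q\Delta\rangle$, which follows from (4) at each frequency. By (P3), the left side is at least $\frac12\|\Delta\|_2^2-C\sqrt t$. Thus $\|\theta^*-\theta\|_2\le C\lambda^{1/6}$.

Since $|\theta^*|\ge c$ on $S$, both penalties satisfy $|S\setminus\tilde S|\le C\lambda^{1/6}$. Together with Step 2 and $|S|\ge p_0$, this gives $1-\mathrm{Dice}\le C\lambda^{1/6}$. Choose $\lambda=c\varepsilon^6$ and $M=C\varepsilon^{-4}\lambda_3^{-10}$, so that (8) holds with probability at least $1-\varepsilon$. ∎

### D. Proof of Theorem 3

The gradient of the loss lies in the span of the training images. We show that every image in this span has nearly the same Gaussian distribution of magnitudes inside and outside $S$. We then apply a mass balance argument, similar to the one for divisible sandpiles [24].

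**Step 1: a uniform event.** Fix $t,\gamma\in(0,1)$ and put $\chi=(I+tL)^{-1}1_S$. Then

$$0\le\chi\le1,\qquad\langle\chi,1\rangle=|S|,\qquad\|\chi-1_S\|_1\le C\sqrt t,\qquad\|L\chi\|_2\le1/t.$$

For a Euclidean unit vector $\xi\in\mathbb R^n$, let $G_\xi=r^{-1/2}\sum_i\xi_ix_i$. Each voxel of $G_\xi$ is standard normal. Put $F_b(z)=(|z|-b)_+$ and $\Psi(b)=\mathbb EF_b(Z)$.

We claim that if $n/r$ is small enough in terms of $\gamma$, then with probability at least $1-\gamma$,

$$\big|\langle g,F_b(G_\xi)\rangle-\langle g,1\rangle\Psi(b)\big|\le\gamma,\qquad\|(I+L)^{-1/2}G_\xi\|_2\le\gamma,\tag{9}$$

for all unit $\xi$, all $b\in\mathbb R$ and all $g\in\{1,1_{S^c},\chi\}$.

For a self-adjoint contraction $T$, Chevet's inequality gives

$$\mathbb E\sup_\xi\|TG_\xi\|_2\le C\big(\sqrt{\operatorname{tr}(T\Sigma T)/r}+\sqrt{n/r}\big).$$

For $T=(I+L)^{-1/2}$, the trace is at most $(2k+1)^d+r/k^2$ for every integer $k\ge1$. Small $n/r$ forces large $r$, so Markov's inequality gives the second part of (9) with failure probability at most $\gamma/3$.

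For $T=I$, we get $\sup_\xi\|G_\xi\|_2\le C/\gamma$ with failure probability at most $\gamma/3$. On this event, the first expression in (9) is $C/\gamma$-Lipschitz in $(\xi,b)$. It is constant in $b$ for $b\le0$. It is at most $\gamma$ for $b\ge C\gamma^{-3}$, because $F_b(z)\le z^2/b$. It therefore suffices to bound it by $\gamma/2$ on a net of $C_\gamma^{\,n}$ pairs $(\xi,b)$.

For a fixed pair, $\langle g,F_b(G_\xi)\rangle$ is an $r^{-1/2}$-Lipschitz function of a standard Gaussian vector, since $\|\Sigma\|=1$. It deviates from its mean by more than $\gamma/2$ with probability at most $2e^{-\gamma^2r/8}$. A union bound proves the claim. We may also assume $1/N\le r^{-1/d}\le\gamma$.

Now assume (9), and take any labels, parameters and GN solution. The residuals $y_i-\sigma(\langle x_i,\tilde\beta\rangle)$ are nonzero. Rescaling the optimality condition therefore gives, for some unit $\xi$,

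$$G:=G_\xi=\tau s+\mu\tilde\beta+Lu,\qquad u=\nu\tilde\beta,\qquad\tau,\mu,\nu\ge0.\tag{10}$$

Write $\pi(b)=\mathbb P(|Z|>b)=-\Psi'(b)$.

**Step 2: false detections.** If $\tilde\beta$ vanishes at a voxel and at all its neighbors, then $|G|\le\tau$ there. As $2d+1\le7$,

$$|\{|G|>\tau\}\setminus S|\le7|\tilde S\setminus S|+TV(1_S)/N .$$

Apply (9) with $g=1_{S^c}$ to the inequality $1_{\{|z|>\tau\}}\ge(F_\tau(z)-F_{\tau+\sqrt\gamma}(z))/\sqrt\gamma$. Since $\pi$ is 1-Lipschitz, we obtain

$$\pi(\tau)\le7\,\mathrm{FPR}+C\sqrt\gamma.\tag{11}$$

**Step 3: true detections.** We may assume $\mathrm{FPR}\le1/2$, since otherwise (2) is trivial. Then $u$ vanishes on a set of volume at least $1/4$, so by (4),

$$\|u\|_2^2\le5\|u-\langle u,1\rangle\|_2^2\le\tfrac5{16}\langle u,Lu\rangle.$$

By (9) and (10), $\langle u,Lu\rangle\le\langle G,u\rangle\le\gamma\sqrt{2\langle u,Lu\rangle}$. Hence $\|u\|_2\le\gamma$.

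Choose $\tau_0$ with $\pi(\tau_0)=\varepsilon/20$, and let $\tau'=\min(\tau,\tau_0)$. On $\tilde S$, (P2) and (10) give $L|u|\le|G|-\tau'$. Off $\tilde S$ we have $u=0$, so $L|u|\le0$. Pairing with $\chi$ yields

$$\langle\chi1_{\tilde S},|G|-\tau'\rangle\ge\langle L\chi,|u|\rangle\ge-\gamma/t.\tag{12}$$

Let $H=-\pi'(\tau')/\pi(\tau')$, using the right derivative at zero. Then $0<H\le C_\varepsilon$. The function $\pi$ is log-concave on $\mathbb R$, so $\pi(b)\le\pi(\tau')e^{-H(b-\tau')}$ for all $b$. Integration gives $H\Psi(\tau'-1/H)\le e\,\pi(\tau')$. By (12) and (9),

$$\langle\chi,1_{\tilde S}\rangle\le H\langle\chi,F_{\tau'-1/H}(G)\rangle+H\gamma/t\le e\,\pi(\tau')\langle\chi,1\rangle+2H\gamma/t.\tag{13}$$

Combining this with (11) and $|S|\ge p_0$ gives

$$\mathrm{TPR}\le7e\,\mathrm{FPR}+e\varepsilon/20+C(\sqrt t+\sqrt\gamma)+C_\varepsilon\gamma/t .$$

Since $7e<20$, choosing first $t$ and then $\gamma\le\varepsilon$ small proves (2).

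Because $|S|\le1/2$, inequality (2) gives $|\tilde S\cap S|\le40|S||\tilde S|+\varepsilon|S|$. This is the first bound in (3). The second follows from (2) and $\mathrm{Dice}\le2\,\mathrm{TPR}/(1+\mathrm{TPR}+\mathrm{FPR})$.

**Step 4: other penalties.** For general $\phi$, the term $Lu$ in (10) becomes $\sum_j\nabla_j^Tz_j$. Here $z_j=0$ wherever $\nabla_j\tilde\beta=0$, and $z_j\nabla_j\tilde\beta\ge0$. Step 2 is unchanged. Pairing with $\operatorname{sign}\tilde\beta$ gives (12) with $\chi=1$ and lower bound zero. Then (13) with $\chi=1$, together with (11), proves the last statement. ∎

### E. Proof of Theorem 7

Put $\rho=h^{7+7(d+1)/\alpha}$, so that $\lambda_3=h^7\rho$. By Proposition 2, $W\le C$. Thus (8) has the probability stated in the theorem. Moreover,

$$\|f\|_\Sigma=\sqrt{\pi/2}\,\mathbb E|\langle x,f\rangle|\le C\|f\|_V.$$

For small $h$, (8) therefore implies

$$|\langle\zeta,f\rangle|\le\tfrac12\lambda_3\|f\|_V\quad\text{for all }f.\tag{14}$$

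The rest of the proof is deterministic. Let $\tau=2\lambda_2/a\ge8h^6$ and $\operatorname{soft}(z)=\operatorname{sign}(z)(|z|-\lambda)_+$.

The next lemma says that TV turns the noise into a uniformly small perturbation of soft thresholding. Its proof adapts the density estimate for level sets of TV minimizers; see [25].

**Lemma 12:** *For every voxel $v$,*

$$\operatorname{soft}\Big(\min_{B_\rho(v)}\eta-Ch^7\Big)\le\tau\theta(v)\le\operatorname{soft}\Big(\max_{B_\rho(v)}\eta+Ch^7\Big).$$

*Proof:* By symmetry it suffices to prove the upper bound. Let $b=\tau\theta(v)+\lambda$ if $\theta(v)>0$, and $b=\tau\theta(v)-\lambda$ otherwise. Then $\operatorname{soft}(b)=\tau\theta(v)$, and $\lambda s+\tau\theta\ge b$ on $U=\{\theta\ge\theta(v)\}$. Put

$$\Gamma=b-\max_{B_\rho(v)}\eta-\lambda_3/2.$$

We must show $\Gamma\le C\lambda_3/\rho$, and may assume $\Gamma>0$.

Let $U_j=U\cap B_{j/N}(v)$. Let $\nu_j$ be its number of voxels, $P_j$ its number of boundary edges, and $T_j$ the number of these edges that end in $U$. Each edge from $U_j$ to $U^c$ contributes $N/m$ to $\langle p,1_{U_j}\rangle$, because $\theta$ strictly decreases across it. Each other boundary edge contributes at least $-N/m$. Pairing (6) with $1_{U_j}$ and using (14) gives

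$$\Gamma\nu_j+\tfrac12\lambda_3NP_j\le2\lambda_3NT_j\qquad(0\le j\le\rho N).$$

If $\rho N<2$, the case $j=0$ gives $\Gamma\le4d\lambda_3N\le8d\lambda_3/\rho$.

Otherwise let $J=\lfloor\rho N/2\rfloor\ge\rho N/4$. Since $\rho$ is small, the balls do not wrap around the torus. For $j<2J$ we have $T_j\le\nu_{j+1}-\nu_j$. The lattice isoperimetric inequality gives $P_j\ge2d\,\nu_j^{1-1/d}$. Hence

$$\nu_{j+1}\ge\nu_j+\nu_j^{1-1/d}+\frac{\Gamma}{2\lambda_3N}\nu_j,\qquad\nu_0=1.$$

The first two terms imply $\nu_{j+1}^{1/d}\ge\nu_j^{1/d}+2^{-d}$, so $\nu_J\ge cJ^d$. Summing the last term over $J\le j<2J$ gives

$$(5J)^d\ge\nu_{2J}\ge\frac{c\,\Gamma J^{d+1}}{\lambda_3N}.$$

Thus $\Gamma\le C\lambda_3/\rho$. ∎

**Step 1: continuity of $\eta$.** For any $f$ and $0<t\le1$,

$$\Sigma f=\int_0^te^{-t'Q}f\,dt'+e^{-tQ}\Sigma f .$$

The first term is bounded by $t\|f\|_\infty$, since $-A$ generates a Markov semigroup. By Assumption D, the second has Lipschitz constant at most

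$$C\|f\|_\infty\sum_\omega|\omega|e^{-t(1+|\omega|)^\alpha/\kappa}\le Ct^{-(d+1)/\alpha}\|f\|_\infty .$$

Take $t=h^7$ and $f=\theta^*-\theta$. The oscillation of $\eta$ on any ball of radius $\rho$ is then at most $Ch^7(1+\|\theta\|_\infty)$. By Lemma 12 and the intermediate value theorem, there is an image $\delta$ with

$$\tau\theta=\operatorname{soft}(\eta+\delta),\qquad\delta_0:=\|\delta\|_\infty\le Ch^7(1+\|\theta\|_\infty).\tag{15}$$

**Step 2: uniform bounds.** At a positive maximum of $\eta$, (P1) gives $\theta\le\theta^*\le B_u$. The symmetric statement holds at a negative minimum. By (15),

$$\|\eta\|_\infty\le\lambda+\tau B_u+\delta_0,\qquad\|\theta\|_\infty\le B_u+2\delta_0/\tau.\tag{16}$$

Since $h^7/\tau\le h/8$, substituting (16) into (15) gives $\delta_0\le Ch^7$ and $\|\theta\|_\infty\le C$ for small $h$.

Next, (15) gives $|\eta|\le\lambda+\delta_0+2\lambda_2|\tilde\beta|$, so (7) implies $\|\eta\|_2\le Ch^3$. Thus

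$$\|\theta^*-\theta\|_\Sigma^2=\langle\eta,\theta^*-\theta\rangle\le Ch^3.$$

By (5), $a\ge c$, and so $\tau\le Ch^6$. In particular, $\|\eta\|_\infty\le2\lambda$ and $2\delta_0\le\lambda$ for small $h$.

Fix an $h$-interior voxel $v$. Choose a smooth bump $0\le\varphi\le1$ supported in $B_h(v)$, with $\varphi(v)=1$ and second derivatives at most $Ch^{-2}$. The symmetry of $q$ and its second moment bound give $\|Q\varphi\|_\infty\le Ch^{-2}$.

**Step 3: no false detection.** Suppose that $\theta^*=0$ on $B_h(v)$ but $\theta(v)>0$. By (15), $\eta(v)>\lambda-\delta_0$. Put $\mu=2\delta_0+\tau B_u\le Ch^6$, and let $v'$ maximize $\eta+\mu\varphi$.

By (16), this maximum exceeds both $\lambda$ and $\|\eta\|_\infty$, so $v'\in B_h(v)$. Also $\eta(v')\ge\eta(v)$, because $\varphi(v')\le\varphi(v)$. Thus $\theta(v')\ge0$ by (15), and $Q\eta(v')=-\theta(v')\le0$. Now (P1) gives

$$h^3=\lambda\le Q(\eta+\mu\varphi)(v')\le\mu\|Q\varphi\|_\infty\le Ch^4,$$

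which is impossible for small $h$. The case $\theta(v)<0$ is symmetric.

**Step 4: no missed detection or wrong sign.** Suppose that $\theta^*>0$ on $B_h(v)$ but $\theta(v)\le0$. By (15), $\eta(v)\le\lambda+\delta_0$. Let $v'$ minimize $\eta-5\lambda\varphi$.

The minimum is at most $-3\lambda<-\|\eta\|_\infty$, so $v'\in B_h(v)$. Also $\eta(v')\le\eta(v)$, so (15) gives $\theta(v')\le2\delta_0/\tau\le Ch$. By (P1), $Q(\eta-5\lambda\varphi)(v')<0$. Therefore

$$c\le\theta^*(v')=\theta(v')+Q\eta(v')\le Ch+5\lambda\|Q\varphi\|_\infty\le Ch,$$

which is again impossible for small $h$. The case $\theta^*<0$ is symmetric. Since $\theta$ and $\tilde\beta$ have the same signs, the theorem follows. ∎

## References

[1] L. Zhang, D. Cobzas, A. H. Wilman, and L. Kong, "Significant anatomy detection through sparse classification: A comparative study," *IEEE Trans. Med. Imag.*, vol. 37, 2018, doi:10.1109/TMI.2017.2735239.

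[2] L. Grosenick, B. Klingenberg, K. Katovich, B. Knutson, and J. E. Taylor, "Interpretable whole-brain prediction analysis with GraphNet," *NeuroImage*, vol. 72, 2013.

[3] V. Michel, A. Gramfort, G. Varoquaux, E. Eger, and B. Thirion, "Total variation regularization for fMRI-based prediction of behavior," *IEEE Trans. Med. Imag.*, vol. 30, 2011.

[4] A. Gramfort, B. Thirion, and G. Varoquaux, "Identifying predictive regions from fMRI with TV-$\ell_1$ prior," in *Proc. PRNI*, 2013.

[5] P. Zhao and B. Yu, "On model selection consistency of Lasso," *J. Mach. Learn. Res.*, vol. 7, 2006.

[6] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[7] F. Bunea, "Honest variable selection in linear and logistic regression models via $\ell_1$ and $\ell_1+\ell_2$ penalization," *Electron. J. Statist.*, vol. 2, 2008.

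[8] M. Hebiri and S. van de Geer, "The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods," *Electron. J. Statist.*, vol. 5, 2011.

[9] C. Li and H. Li, "Variable selection and regression analysis for graph-structured covariates with an application to genomics," *Ann. Appl. Statist.*, vol. 4, 2010.

[10] D. Needell and R. Ward, "Near-optimal compressed sensing guarantees for total variation minimization," *IEEE Trans. Image Process.*, vol. 22, 2013.

[11] X. Wang and H. Zhu, "Generalized scalar-on-image regression models via total variation," *J. Amer. Statist. Assoc.*, vol. 112, 2017.

[12] H. Tran, S. Wei, and C. Donnat, "The Generalized Elastic Net for least squares regression with network-aligned signal and correlated design," arXiv:2211.00292, 2022.

[13] V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani, "Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers," in *Proc. NIPS*, 2016.

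[14] T. Zhang, "Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising," arXiv:2611.40270, 2026.

[15] J. Zhou, N.-Y. Wang, and N. Wang, "Functional linear model with zero-value coefficient function at sub-regions," *Statist. Sinica*, vol. 23, 2013.

[16] J. Kang, B. J. Reich, and A.-M. Staicu, "Scalar-on-image regression via the soft-thresholded Gaussian process," *Biometrika*, vol. 105, 2018.

[17] J.-A. Chevalier, T.-B. Nguyen, B. Thirion, and J. Salmon, "Spatially relaxed inference on high-dimensional linear models," arXiv:2106.02590, 2021.

[18] J. Duan, C. Soussen, D. Brie, J. Idier, and Y.-P. Wang, "On LARS/homotopy equivalence conditions for over-determined LASSO," *IEEE Signal Process. Lett.*, vol. 19, 2012.

[19] F. Lindgren, H. Rue, and J. Lindström, "An explicit link between Gaussian fields and Gaussian Markov random fields: The stochastic partial differential equation approach," *J. Roy. Statist. Soc. B*, vol. 73, 2011.

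[20] S. Haufe *et al.*, "On the interpretation of weight vectors of linear models in multivariate neuroimaging," *NeuroImage*, vol. 87, 2014.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[22] J.-C. Hütter and P. Rigollet, "Optimal rates for total variation denoising," in *Proc. COLT*, 2016.

[23] H. Brezis and W. A. Strauss, "Semi-linear second-order elliptic equations in $L^1$," *J. Math. Soc. Japan*, vol. 25, 1973.

[24] L. Levine, M. Murugan, Y. Peres, and B. E. Ugurcan, "The divisible sandpile at critical density," *Ann. Henri Poincaré*, vol. 17, 2016.

[25] A. Chambolle, V. Duval, G. Peyré, and C. Poon, "Geometric properties of solutions to the total variation denoising problem," *Inverse Problems*, vol. 33, 2017.
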